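# The Exact Horizon Exponent of Iterated CVaR Policy Evaluation Near Risk Neutrality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to estimate the Iterated Conditional Value-at-Risk (ICVaR) of a fixed policy over a horizon $T$, when the state or belief space is unrestricted and the return is normalized to $[0,1]$. The sparse sampling evaluator of Pariente and Indelman uses exponentially many calls at every risk level $\alpha$. We determine the optimal dependence on $T$ when the compounded level $\beta=\alpha^T$ is held fixed. Let $\theta_k=(1-\beta^{1/k})^k$ and $\theta_0=1$. For a terminal cost and a fixed accuracy $\varepsilon$ with $\theta_k<2\varepsilon<\theta_{k-1}$, the optimal number of calls is $\Theta(T^k)$, with no logarithmic factors. The same law holds for bounded running costs, with thresholds given by a scheduling problem. The lower bound applies to all adaptive randomized estimators, and a new estimator attains it. For terminal or undiscounted costs, two consequences follow. At any fixed $\varepsilon<1/4$, polynomially many calls suffice if and only if $\alpha^T$ stays bounded away from zero. Moreover, for every fixed $\beta<1$, no estimator is polynomial in both $T$ and $1/\varepsilon$.

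## 1 Introduction

An agent that operates under uncertainty should be able to assess the risk of a policy before executing it. In a Partially Observable Markov Decision Process (POMDP), this assessment takes place in a belief space that is too large to enumerate. It is therefore carried out by simulation, and its feasibility depends on how the number of simulator calls grows with the horizon.

The Conditional Value-at-Risk (CVaR) at level $\alpha$ averages the worst $\alpha$-fraction of outcomes [Rockafellar and Uryasev, 2000]. Applying it at every step gives the time-consistent Iterated CVaR (ICVaR) [Hardy and Wirch, 2004]. Risk aversion compounds under iteration: over $T$ steps, ICVaR lies between the expected return and the static CVaR of the return at level $\alpha^T$ (see, e.g., [Pichler and Schlotter, 2018]). Keeping this overall level fixed as the horizon grows, or as the time step is refined, requires $1-\alpha$ to be of order $1/T$. Continuous-time limits of iterated risk measures under related scalings are studied in [Madan et al., 2017].

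Pariente and Indelman [2026a] evaluate ICVaR on particle beliefs by sparse sampling [Kearns et al., 2002]. Their evaluator expands $N_b\ge2$ successors at every node, so it makes at least $N_b^T$ calls. They point out that $\alpha=1$ recovers the expected return. At that endpoint, however, independent rollouts need only $O(T/\varepsilon^2)$ calls. This raises the question of how far the exponential cost can be reduced as $\alpha$ approaches one. Their later work [Pariente and Indelman, 2026b] avoids the compounding of risk by changing the objective, and does not address this question.

Other existing bounds do not answer it either. Generative-model bounds for tabular ICVaR grow with the number of states [Deng et al., 2025; Mortensen and Talebi, 2026]. The exponential lower bound of [Du et al., 2022] concerns episodic learning at small $\alpha$. Multilevel methods for nested expectations achieve nearly optimal dependence on $\varepsilon$ at a fixed depth, but their bounds are exponential in the depth [Şen et al., 2026]. Two positive results are closer to our setting. Optimal stopping admits a simulation scheme that is polynomial in $T$ at fixed accuracy [Goldberg and Chen, 2018]. Nested expectations with a pointwise Lipschitz nonlinearity of size $O(1/T)$ per step can be estimated at a cost polynomial in both $T$ and $1/\varepsilon$ [Beck et al., 2020]. In our regime CVaR also differs from the expectation by $O(1/T)$ per step, so one might expect the same conclusion. We show that it fails.

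Our contributions are threefold. First, for each $k$ we construct instances on which any estimator needs $\Omega(T^{k+1})$ calls to improve on an explicit accuracy threshold by a fixed margin. Second, we give an estimator that comes within any fixed margin of the same threshold with $O(T^k)$ calls. Both statements hold when $\alpha^T$ is bounded away from zero, and together they determine the query complexity up to a constant factor between consecutive thresholds. Third, for terminal or undiscounted costs and fixed $\varepsilon<1/4$, we show that this is the only regime in which polynomially many calls suffice. We know of no earlier bound for ICVaR evaluation in this regime that is polynomial in $T$ and independent of the state space, and of no earlier superlinear lower bound.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

Consider a POMDP over the times $0,\dots,T$ and fix a policy. The beliefs $b_0,\dots,b_T$ then form a Markov chain. The same is true in the particle belief MDP (PB-MDP) with $N_p$ particles [Lim et al., 2023], whose transitions are sampled by the routine GenPF of [Pariente and Indelman, 2026a]. Our results apply to either chain, and the target is always the value of the chain that the simulator samples. All spaces are standard Borel.

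The cost at time $t$ is $c_t(b_t)\in[0,\omega_t]$. The *cost profile* $\omega=(\omega_0,\dots,\omega_T)$ is nonnegative and sums to one. Costs in $[R_{\min},R_{\max}]$ with discount factor $\gamma$ take this form after an affine normalization, with $\omega_t\propto\gamma^t$. *Undiscounted costs* have $\omega_t=1/(T+1)$, and a *terminal cost* has $\omega_T=1$. We write
$$W(t)\triangleq\sum_{s=t}^T\omega_s,$$
with $W(t)=0$ for $T<t\le\infty$.

A history is a sequence $h=(b_0,\dots,b_t)$, and its accumulated cost is $R(h)\triangleq\sum_{s\le t}c_s(b_s)$. We denote by $h'$ a random one-step extension of $h$, and call $(h,h')$ an *edge*.

### 2.2 Conditional Value at Risk

Let $\alpha\in(0,1)$ and $\eta\triangleq1-\alpha$. For a bounded random cost $Y$, we use the standard dual representation [Föllmer and Schied, 2004]
$$\mathrm{CVaR}_\alpha(Y)=\max\Big\{\tfrac1\alpha\,\mathbb E[(1-\kappa)Y]\;:\;0\le\kappa\le1,\ \mathbb E\kappa=\eta\Big\}.\tag{1}$$
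Thus an adversary deletes probability mass $\eta$ and renormalizes what remains. The maximum is attained by a measurable rule that deletes the smallest outcomes.

If $\mathbb Q$ has density $(1-\kappa)/\alpha$, then the original law equals $\alpha\mathbb Q+\eta\mathbb Q'$ for a probability measure $\mathbb Q'$. Hence every bounded $f$ satisfies
$$|\mathbb E_{\mathbb Q}f-\mathbb Ef|\le\eta\,(\sup f-\inf f).\tag{2}$$

## 3 Problem Formulation

Define $V(h)\triangleq R(h)$ at time $T$, and
$$V(h)\triangleq\mathrm{CVaR}_\alpha\big(V(h')\mid h\big)$$
at earlier times. Since CVaR commutes with shifts and positive scalings, $V(b_0)$ is the normalized ICVaR value of the policy.

A *query* names a time and a belief. It returns an independent successor, together with the costs of both beliefs. An estimator knows $T$, $\alpha$, $\omega$ and $b_0$, and learns about the transitions and costs only through queries. It may be randomized and adaptive, and it may query beliefs that it has not visited.

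Let $N(\varepsilon)=N(\varepsilon;T,\alpha,\omega)$ be the least $q$ for which some estimator makes at most $q$ queries and satisfies
$$P\big(|\hat V-V(b_0)|\le\varepsilon\big)\ge2/3$$
on every instance. The goal of this paper is to determine $N(\varepsilon)$.

The answer is expressed through a *countdown*. Fix $k\ge1$ and a *schedule* $(j_0,\dots,j_{T-1})\in\{1,\dots,k\}^T$. A counter starts at $J_0=k$. If $J_t=j_t$, it decreases by one with probability $\eta$. In all other cases it keeps its value. Let $\tau$ be the first time at which the counter equals zero, with $\tau=\infty$ if this does not happen by time $T$. Define
$$\Delta_k\triangleq\max_{j_0,\dots,j_{T-1}}\mathbb E\,W(\tau).\tag{3}$$
The schedule is chosen in advance and cannot react to the counter. The number $\Delta_k$ depends only on $k$, $T$, $\alpha$ and $\omega$.

For every $n\le T$,
$$W(n)\big(1-\alpha^{\lfloor n/k\rfloor}\big)^k\le\Delta_k\le\big(1-\alpha^{T/k}\big)^k.\tag{4}$$
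For the left inequality, schedule $k,k-1,\dots,1$ in consecutive blocks of length $\lfloor n/k\rfloor$. For the right inequality, attach an independent coin of bias $\eta$ to each time, and suppose that index $j$ is scheduled $n_j$ times. Reaching zero requires a successful coin for every index, which has probability $\prod_j(1-\alpha^{n_j})$. The bound follows from the concavity of $x\mapsto\ln(1-\alpha^x)$.

## 4 ICVaR Policy Evaluation by Flagging

Sparse sampling branches at every node. Along a typical trajectory, however, the value drops by a noticeable amount only a bounded number of times. Our estimator flags such edges and branches only where it has found one.

A *test* is a randomized procedure that flags an edge $(h,h')$ with some probability $\phi(h,h')$. We restrict the adversary in (1) to flagged mass. Call $\kappa$ *feasible* at $h$ if $0\le\kappa\le\phi(h,\cdot)$ and $\mathbb E\kappa\le\eta$. Define $U^\phi\triangleq R$ at time $T$, and
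$$U^\phi(h)\triangleq\sup_{\kappa\text{ feasible}}\frac{\mathbb E[(1-\kappa)U^\phi(h')]}{\mathbb E[1-\kappa]}.\tag{5}$$
The function $U^\phi$ is nondecreasing in $\phi$. It equals the conditional expected return when $\phi\equiv0$, and it equals $V$ when $\phi\equiv1$.

For a function $f$ with values in $[0,1]$, let
$$\begin{aligned}D_\phi f(h)&\triangleq\sup_{\kappa\text{ feasible}}\mathbb E\big[\kappa\,(f(h)-f(h'))\big]\\&=\int_0^1\min\Big\{\eta,\ \mathbb E\big[\phi(h,h')\mathbf 1\{f(h)-f(h')>u\}\big]\Big\}\,du.\end{aligned}\tag{6}$$
The second line follows by spending the mass $\eta$ on the largest positive drops first. The denominator in (5) lies in $[\alpha,1]$, so (5) is equivalent to
$$U^\phi(h)=\mathbb E\,U^\phi(h')+D_\phi U^\phi(h).\tag{7}$$
Consequently, $U^\phi$ is a fixed point of
$$\Phi f(h)\triangleq\min\Big\{1,\ \mathbb E\Big[R(h_T)+\sum_{s=t}^{T-1}D_\phi f(h_s)\,\Big|\,h_t=h\Big]\Big\}.\tag{8}$$

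Algorithm 1 turns an estimator of $f$ into an estimator of $\Phi f$. Nesting it a bounded number of times, starting from $f=0$, estimates $U^\phi$. Algorithm 2 turns an estimator of $U^\phi$ into a new test. Every call to a test or an estimator uses fresh randomness.

---

**Algorithm 1: Flagged Rollouts**

**Parameters:** an integer $m$, a test $\phi$, and an estimator $\hat f$ with mean absolute error at most $1/m$.

**Function** Estimate($h$)

1. Simulate a trajectory $h=h_t,\dots,h_T$ and run the test on each of its edges.
2. Let $Y$ be $R(h_T)$ plus the sum of Correct($h_s$) over the flagged edges $(h_s,h_{s+1})$.
3. Perform steps 1 and 2 independently $m$ times. Return the mean of $Y$, truncated at $1$.

**Function** Correct($h$)

1. Draw and test $mT$ successors of $h$, one at a time. Return $0$ as soon as more than $m^2$ have been flagged.
2. Let $h'_1,\dots,h'_r$ be the flagged successors. If $r=0$, return $0$.
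3. Compute $\hat f(h),\hat f(h'_1),\dots,\hat f(h'_r)$ and return
$$\frac1r\int_0^1\min\Big\{\eta mT,\ \#\{i:\hat f(h)-\hat f(h'_i)>u\}\Big\}\,du.$$

---

**Algorithm 2: Drop Test**

**Parameters:** $\zeta\in(0,1)$, an estimator $\hat U$ with mean absolute error at most $\zeta/16$, and an integer $n_0$ with $\sum_{n\ge n_0}e^{-n\zeta^2/128}\le\zeta$.

**Function** Test($h,h'$). For $n=1,2,\dots$:

1. Compute a new sample $Y_n=\hat U(h)-\hat U(h')$.
2. With probability $1/T$, flag the edge and stop.
3. If $n\ge n_0$ and $(Y_1+\dots+Y_n)/n\le3\zeta/4$, stop without flagging.

---

Step 2 of Algorithm 2 makes the expected number of rounds exactly $T$ times the flagging probability. This is what removes logarithmic factors from the query count.

We alternate the two algorithms in the manner of policy improvement [Howard, 1960]. Set $\phi_0\equiv0$ and, for $j\ge1$,
$$U_j\triangleq U^{\phi_{j-1}},\qquad\phi_j\triangleq\phi_{j-1}+(1-\phi_{j-1})\psi_j.\tag{9}$$
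Here $\psi_j$ is the drop test built from one fixed estimator of $U_j$. The test $\phi_j$ runs $\phi_{j-1}$ and, if no flag is raised, then runs $\psi_j$. The final output is $\hat U_k(b_0)+\Delta_k/2$.

## 5 Hard Instances for ICVaR

The lower bound rests on the following observation. If a favorable event has probability $\eta$ at every state, the adversary in (1) deletes all of it. If it has probability $B\eta$ at a random $1/B$ fraction of the states, and probability zero elsewhere, the adversary deletes only about a $1/B$ fraction of it. A single trajectory has the same law in both cases. To tell them apart, an estimator must find two favorable successors of the same state. We hide the favorable event behind another problem of this kind, and do so $k$ times.

Fix $B\ge1$ with $B\eta\le1$, an integer delay $\ell\ge1$, and a schedule attaining (3). Nodes at time $t$, and the edges leaving them, are said to have *index* $j_t$.

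The hidden state consists of a *type* $I_t\in\{0,\dots,k+1\}$, a bit $\chi_t$, and the time at which the type first reached zero, if it has. A transition of index $j$ is generated as follows.

1. The edge is a *candidate* with probability $B\eta$.
2. A candidate receives a bit. If $I_t\le j$, this bit is $\chi_t$, and we say that the node is in *shared mode*. If $I_t>j$, it is a fresh Bernoulli$(1/B)$ bit. The edge *fires* if it is a candidate with bit $1$.
3. If the edge fires, then $I_{t+1}=\min\{I_t,j-1\}$. Otherwise $I_{t+1}=I_t$.
4. The bit $\chi_{t+1}$ is a fresh Bernoulli$(1/B)$ variable.

The cost at time $t$ is zero if $t\ge\ell$ and $I_{t-\ell}=0$, and is $\omega_t$ otherwise. The initial bit $\chi_0$ is also Bernoulli$(1/B)$. The *high* instance starts from $I_0=k+1$, and the *low* instance starts from $I_0=k$. Finally, each hidden state is split into many copies with random labels, so that labels carry almost no information (Lemma 4).

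The result is a finite Markov chain, which we regard as a POMDP with one action. If the observation reveals the state, its exact belief process is this chain. If the observation is constant and $N_p=1$, its PB-MDP is this chain. The lower bounds therefore hold in both formulations of Section 2.1, even with direct access to the state simulator.

## 6 Performance Guarantees

This section states the upper and lower bounds and combines them. The constants do not depend on the cost profile or on the belief space. Complete proofs are in the appendix.

### 6.1 ICVaR Policy Evaluation Guarantees

**Theorem 1.** *Let $k\ge1$ and $\beta,\delta\in(0,1)$. There is a constant $C=C(k,\beta,\delta)$ such that, for every $T$, every $\alpha$ with $\alpha^T\ge\beta$, and every cost profile,*
$$N(\Delta_k/2+\delta)\le C\,T^k.$$

*Proof sketch.* Each level of (9) multiplies the query count by $O(T)$. To bound $V-U_k$, assign each edge to the first level at which it shows a large drop. The mass that the optimal adversary deletes on edges of level $j$ transfers error from $V-U_{j-1}$ to $V-U_j$. All levels share the same budget $\eta$ per step. Along a fixed trajectory, the division of this budget acts as a randomized schedule in (3). Hence $V-U_k$ lies between $0$ and $\Delta_k$, up to a small error.

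### 6.2 Lower Bounds for All Estimators

**Theorem 2.** *Let $T$, $\alpha$ and the cost profile be arbitrary. Let $k,\ell\ge1$ be integers and let $1\le B\le1/\eta$. If*
$$0<2\varepsilon<\Delta_k-\frac kB-\eta(\ell+1)-B\eta^2T,\tag{10}$$
*then*
$$N(\varepsilon)\ge\frac{\ell}{3(B\eta)^k}.$$
*In particular, for $\beta,\delta\in(0,1)$ there are $c>0$ and $T_0$, depending only on $k,\beta,\delta$, such that*
$$N(\varepsilon)\ge c\,T^{k+1}$$
*whenever $T\ge T_0$, $\alpha^T\ge\beta$ and $0<\varepsilon\le\Delta_k/2-\delta$.*

*Proof sketch.* The high instance has value $1$. In the low instance, the adversary can barely slow the countdown, so the value is at most about $1-\Delta_k$. The observed costs depend only on the edges of index $1$. Edges of index $j+1$ become relevant only when two candidates of index $j$ are found at one node. Each level multiplies the expected number of these collisions by at most $B\eta$, and the initial type matters only after a collision at level $k$.

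### 6.3 The Optimal Dependence on the Horizon

**Corollary 1.** *Fix $\beta,\delta\in(0,1)$ and let $T\to\infty$.*

*(a) Let $k\ge2$ and $\alpha^T\ge\beta$. For every cost profile, if $\Delta_k/2+\delta\le\varepsilon\le\Delta_{k-1}/2-\delta$, then $N(\varepsilon)=\Theta(T^k)$. The constants depend only on $k,\beta,\delta$.*

*(b) Consider a terminal cost with $\alpha=\beta^{1/T}$. Let $\theta_0\triangleq1$ and $\theta_k\triangleq(1-\beta^{1/k})^k$. For every $k\ge1$ and every fixed $\varepsilon$,*
$$\theta_k<2\varepsilon<\theta_{k-1}\quad\Longrightarrow\quad N(\varepsilon)=\Theta(T^k).$$

| Queries | $T$ | $T^2$ | $T^3$ | $T^4$ | $T^5$ |
|---|---|---|---|---|---|
| Limiting accuracy $\theta_k/2$ | 0.450 | 0.234 | 0.0769 | 0.0183 | 0.00342 |

*Table 1: Accuracy thresholds for a terminal cost with $\alpha^T=0.1$. For example, accuracy $0.1$ takes $\Theta(T^3)$ queries, and accuracy $0.01$ takes $\Theta(T^5)$.*

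**Corollary 2.** *Suppose that the cost profiles satisfy $W(\lfloor T/2\rfloor)\ge1/2$, as terminal and undiscounted costs do.*

*(a) Fix $\varepsilon\in(0,1/4)$ and a sequence of risk levels $\alpha_T\in(0,1)$. Then $N(\varepsilon)$ is bounded by a polynomial in $T$ if and only if $\inf_T(\alpha_T)^T>0$.*

*(b) Fix $\beta\in(0,1)$ and let $\alpha=\beta^{1/T}$. Then $N(\varepsilon)$ is not bounded by any polynomial in $T$ and $1/\varepsilon$.*

### 6.4 Remarks

**Intermediate budgets.** Suppose that $\alpha^T\ge\beta$, and that the budget $q$ satisfies $q/T^k\to\infty$ and $q/T^{k+1}\to0$. By Theorems 1 and 2, the best worst-case accuracy is $\Delta_k/2+o(1)$. Raising the budget from $T^{2.1}$ to $T^{2.9}$, for instance, gives no improvement in the limit.

**Growth of the exponent.** For fixed $\beta$, we have $\ln(1/\theta_k)=k\ln k+O(k)$. The exponent in Corollary 1(b) is therefore $(1+o(1))\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)$ as $\varepsilon\to0$.

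**Static CVaR.** The static CVaR of the return at level $\beta$ can be estimated from a number of rollouts that does not depend on $T$ [Brown, 2007]. It thus takes $O(T)$ queries at every fixed accuracy. Although ICVaR has the simpler Bellman equation, it is the harder of the two to evaluate by simulation at the matched level $\alpha^T=\beta$.

**Scope.** The hard instances have one action, so the lower bounds also apply to estimating optimal values. They use large state spaces, which is consistent with the tabular upper bounds. Theorem 1 concerns policy evaluation only, and its constant is large because of the nested calls.

## 7 Conclusions

This paper determined how far the exponential cost of ICVaR policy evaluation by sparse sampling can be reduced near risk neutrality. When $\alpha^T$ is bounded away from zero, the optimal query count between consecutive accuracy thresholds is an integer power of $T$. One countdown problem governs both the error of our estimator and the gap between the hard instances, which is why the two bounds meet.

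For terminal or undiscounted costs, the power grows without bound as the accuracy improves, and no polynomial suffices at a fixed accuracy below $1/4$ once $\alpha^T\to0$. The complexity exactly at a threshold, and the optimal size of the constants, remain open.

## A Proofs

### A.1 Proof of Theorem 1

The proof has three parts. We bound the cost of Algorithm 1, then the cost of Algorithm 2, and finally the approximation error $V-U_k$. Throughout, $\alpha^T\ge\beta$ and $\lambda\triangleq\ln(1/\beta)$. In particular, $\eta T\le\lambda$ and $\alpha\ge\beta$.

A function $f$ from histories to $[0,1]$ is *estimable at cost $L$* if, for every $\xi>0$, some procedure does the following at every history $h$. It returns $\hat f(h)\in[0,1]$ with $\mathbb E|\hat f(h)-f(h)|\le\xi$, and it makes at most $C_\xi L$ queries in expectation. The procedure is the same for all instances. Constants such as $C_\xi$ never depend on $T$, $\alpha$, $\omega$, $h$ or the instance.

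A test $\phi$ is *$(K,L)$-sparse* if it has two properties.

- **(S1)** For every $h$, $\ \mathbb E\big[\sum_{s=t}^{T-1}\phi(h_s,h_{s+1})\mid h_t=h\big]\le K$.
- **(S2)** On every edge $(h,h')$, it makes at most $L\,\phi(h,h')$ queries in expectation.

By conditioning at the start of each run, (S2) implies that any adaptive sequence of runs costs, in expectation, at most $L$ times the expected number of flags raised.

**Lemma 1.** *If $\phi$ is $(K,L)$-sparse and $L\ge T$, then $U^\phi$ is estimable at cost $L$, with constants depending only on $K$, $\beta$ and $\xi$.*

*Proof.* **Picard iteration.** As in [Beck et al., 2020], we approximate the fixed point by finitely many iterates. Let $f_0=0$, $f_{n+1}=\Phi f_n$ and $\rho\triangleq1+4\eta/\alpha$. We claim that every history $h$ at time $t$ satisfies
$$|f_n(h)-U^\phi(h)|\le(1-\alpha/2)^n\rho^{T-t}.$$
This is clear for $n=0$. By (6),
$$|D_\phi f(h)-D_\phi g(h)|\le\eta\Big(|f(h)-g(h)|+\sup_{h'}|f(h')-g(h')|\Big).$$
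The induction step then follows from (8) and
$$\eta\sum_{s=t}^{T-1}\big(\rho^{T-s}+\rho^{T-s-1}\big)\le\eta\Big(1+\frac2{\rho-1}\Big)\rho^{T-t}=(1-\alpha/2)\rho^{T-t}.$$
Since $\rho\le(1+\eta/\alpha)^4=\alpha^{-4}$, we obtain
$$\|f_n-U^\phi\|_\infty\le\beta^{-4}(1-\beta/2)^n.$$
The number of iterates needed thus depends only on $\beta$ and $\xi$. It remains to show that if $f$ is estimable at cost $L$, then so is $\Phi f$. We use Algorithm 1.

**Error of one correction.** Fix $h$ and let $\hat d$ be the output of Correct($h$). Let $d^*\in[0,1]$ be its output when all $mT$ successors are tested without early termination and $f$ is evaluated exactly.

If more than $m^2$ successors are flagged, then $\hat d=0$ and $d^*\le\eta mT/m^2\le\lambda/m$. Otherwise, the integral in step 3 is the maximum of $\sum_i\kappa_i(\hat f(h)-\hat f(h_i'))$ over $\kappa_i\in[0,1]$ with $\sum_i\kappa_i\le\eta mT$. It is therefore $1$-Lipschitz in each estimated drop. Together, the two cases give
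$$\mathbb E|\hat d-d^*|\le(2+\lambda)/m.$$

Define
$$p=p(h)\triangleq\mathbb E\,\phi(h,h'),\qquad p_u\triangleq\mathbb E\big[\phi(h,h')\mathbf 1\{f(h)-f(h')>u\}\big]\le p.$$
Let $\hat p$ and $\hat p_u$ be the corresponding empirical frequencies among the $mT$ successors. Each is unbiased and has variance at most $p/(mT)$. Moreover, $\hat p\,d^*=\int_0^1\min\{\eta,\hat p_u\}\,du$. By (6),
$$\mathbb E|p\,d^*-D_\phi f(h)|\le\mathbb E|p-\hat p|+\int_0^1\mathbb E|\hat p_u-p_u|\,du\le2\sqrt{\frac p{mT}}\le\frac{p+1/T}{\sqrt m}.$$
It follows that
$$\big|p(h)\,\mathbb E\hat d-D_\phi f(h)\big|\le\frac{(3+\lambda)(p(h)+1/T)}{\sqrt m}.\tag{11}$$

**Error of the rollouts.** Given $h_s$, a rollout calls Correct($h_s$) with probability $p(h_s)$, and the call uses fresh samples. By (11) and (S1), $\mathbb EY$ differs from the expectation in (8) by at most $(3+\lambda)(K+1)/\sqrt m$.

Let $F$ be the number of flagged edges on the rollout, so that $0\le Y\le1+F$. Applying (S1) after each flagged edge gives $\mathbb EF^2\le K+2K^2$. Hence $Y$ has bounded variance. The truncated mean of $m$ copies estimates $\Phi f(h)$ with mean absolute error $O(m^{-1/2})$, which is at most $\xi$ for a constant $m$.

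**Query count.** One correction draws at most $mT$ successors, raises at most $m^2+1$ flags, and estimates $f$ at most $m^2+1$ times. Its expected cost is at most
$$mT+(m^2+1)(1+C_{1/m})L=O(L).$$
One rollout uses at most $T$ queries for its trajectory. In expectation, it uses at most $KL$ queries for its tests and makes at most $K$ corrections. The total over $m$ rollouts is $O(L)$. ∎

**Lemma 2.** *Suppose that $U=U^\phi$ is estimable at cost $L$, and let $\psi$ be its drop test with parameter $\zeta$. Then $\psi$ is $(K',C'TL)$-sparse, where $K'=n_0+1+4/\zeta^2$ and $C'=2C_{\zeta/16}$. Moreover, $\psi(h,h')\ge1-\zeta$ whenever $U(h)-U(h')>\zeta$.*

*Proof.* Fix an edge. Let $d\triangleq U(h)-U(h')$, and let $\nu$ be the number of rounds, which is almost surely finite. Each round that is reached raises a flag with probability $1/T$, so
$$\psi(h,h')=\mathbb E\nu/T.$$
Each such round costs at most $C'L$ in expectation. This proves (S2).

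The samples $Y_n\in[-1,1]$ are i.i.d., with mean within $\zeta/8$ of $d$. By Hoeffding's inequality, their average over $n$ rounds deviates from the mean by at least $\zeta/8$, in a given direction, with probability at most $e^{-n\zeta^2/128}$.

If $d>\zeta$, the mean is at least $7\zeta/8$. A union bound over $n\ge n_0$ shows that the test stops without a flag with probability at most $\zeta$.

If $d\le\zeta/2$, the mean is at most $5\zeta/8$. Then $P(\nu>n)\le e^{-n\zeta^2/128}$ for $n\ge n_0$, so $\mathbb E\nu\le n_0+1$. Consequently, every edge satisfies
$$\psi(h,h')\le\frac{n_0+1}T+\frac{4d^2}{\zeta^2}.\tag{12}$$

By (7), $v_s\triangleq1-U(h_s)$ is a submartingale with values in $[0,1]$. Therefore
$$\mathbb E[(v_{s+1}-v_s)^2\mid h_s]\le\mathbb E[v_{s+1}^2\mid h_s]-v_s^2.$$
The expected sum of $d^2$ along a trajectory from any history is thus at most $1$. Summing (12) proves (S1). ∎

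**Lemma 3.** *The functions defined in (9) satisfy*
$$0\le V(b_0)-U_k(b_0)\le\Delta_k+\lambda(\eta+\zeta).$$

*Proof.* Put $U_0\triangleq R$. Costs are nonnegative and the tests $\phi_j$ increase with $j$, so
$$U_0\le U_1\le\dots\le U_k\le V.$$
Write $e_j\triangleq V-U_j$ and $d_j(h,h')\triangleq U_j(h)-U_j(h')$, and note that $d_0\le0$. Define the *level* $\iota(h,h')$ of an edge as the least $i\in\{1,\dots,k-1\}$ with $d_i(h,h')>\zeta$, and as $k$ if there is no such $i$.

**One-step inequality.** Fix $h$ at time $t<T$. Let $\kappa$ attain (1) for $V(h)$, and let $\mathbb Q$ be the resulting law of $h'$. For $1\le j\le k$, set
$$\mu_j=\mu_j(h)\triangleq\mathbb E[\kappa\,\mathbf 1\{\iota=j\}],\qquad a_j\triangleq\mathbb E_{\mathbb Q}\,e_j(h').$$
Then $\sum_j\mu_j=\eta$. Since $V(h)=\mathbb E_{\mathbb Q}V(h')$, we also have $e_j(h)-a_j=-\mathbb E_{\mathbb Q}d_j$.

The function $\kappa\phi_{j-1}$ is feasible in the definition of $U_j$, so $\mathbb E[(1-\kappa\phi_{j-1})d_j]\ge0$. Writing $1-\kappa\phi_{j-1}=(1-\kappa)+\kappa(1-\phi_{j-1})$ gives
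$$\alpha\,(e_j(h)-a_j)\le\mathbb E[\kappa(1-\phi_{j-1})d_j].$$
We bound $(1-\phi_{j-1})d_j$ in three cases.

- If $\iota<j$, then $\phi_{j-1}\ge\psi_\iota\ge1-\zeta$ by Lemma 2. The product is at most $\zeta$.
- If $\iota>j$, then $d_j\le\zeta$. The product is again at most $\zeta$.
- If $\iota=j$, then $d_{j-1}\le\zeta$, and
$$d_j\le U_j(h)-U_{j-1}(h')\le e_{j-1}(h)-e_j(h)+\zeta.$$
The right side is nonnegative, so it bounds the product as well.

Hence
$$\alpha\,(e_j(h)-a_j)\le\mu_j\big(e_{j-1}(h)-e_j(h)\big)+\eta\zeta.\tag{13}$$

For $j\ge1$, (7) gives $\mathbb Ed_j\ge0$, and then (2) gives $e_j(h)\le a_j+\eta$. The same inequality holds for $j=0$ with $a_0\triangleq W(t+1)$, because $V(h)-R(h)\le W(t+1)$. Adding $\eta e_j(h)$ to both sides of (13) yields
$$\begin{aligned}e_j(h)&\le\alpha a_j+(\eta-\mu_j)e_j(h)+\mu_je_{j-1}(h)+\eta\zeta\\&\le(1-\mu_j)a_j+\mu_ja_{j-1}+\eta(\eta+\zeta).\end{aligned}\tag{14}$$

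**Reduction to the countdown.** Draw a trajectory using the optimal kernels $\mathbb Q$. Given this trajectory, run a counter that starts at $k$ and, at time $t$, moves from $j\ge1$ to $j-1$ with probability $\mu_j(h_t)$. Let $J_t$ be its value and $\tau$ its hitting time of zero.

Set $G_t\triangleq e_{J_t}(h_t)$ for $t<\tau$, and $G_t\triangleq W(\tau)$ for $t\ge\tau$. Given the past, the counter's next move is independent of $h_{t+1}$. Thus (14) implies
$$\mathbb EG_t\le\mathbb EG_{t+1}+\eta(\eta+\zeta).$$
All the $e_j$ vanish at time $T$, so $G_T=W(\tau)$. Therefore
$$e_k(b_0)\le\mathbb E\,W(\tau)+\lambda(\eta+\zeta).$$

Now condition on the whole trajectory, and draw independent indices $j_t$ with $P(j_t=j)=\mu_j(h_t)/\eta$. The countdown under this random schedule has the same conditional law as our counter. Every fixed schedule has expected payoff at most $\Delta_k$, so $\mathbb EW(\tau)\le\Delta_k$. ∎

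*Proof of Theorem 1.* Suppose first that $T\ge4\lambda^2/\delta$, and take $\zeta=\min\{1/2,\delta/(4\lambda)\}$.

The test $\phi_0$ is $(0,T)$-sparse. If $\phi$ is $(K,L)$-sparse and $\psi$ is $(K',L')$-sparse, then the combined test $\phi+(1-\phi)\psi$ is $(K+K',\max\{L,L'\})$-sparse, because its expected cost is at most $L\phi+L'(1-\phi)\psi$. Lemmas 1 and 2 now show by induction that $U_j$ is estimable at cost $T^j$.

Since $\lambda(\eta+\zeta)\le\delta/2$, Lemma 3 gives
$$|U_k(b_0)+\Delta_k/2-V(b_0)|\le\Delta_k/2+\delta/2.$$
Estimate $U_k(b_0)$ with mean absolute error $\delta/12$, and abort if the query count would exceed six times its bound in expectation. By Markov's inequality, an error above $\delta/2$ and an abort each have probability at most $1/6$. This proves the theorem in the first case.

If $T<4\lambda^2/\delta$, use the test that flags every edge without making a query. It is $(4\lambda^2/\delta,T)$-sparse, and its restricted value is $V$. Lemma 1 and the same truncation estimate $V(b_0)$ to accuracy $\delta$ with a bounded number of queries. ∎

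### A.2 Proof of Theorem 2

We first remove the information carried by state labels. We then bound the values of the two instances, and finally show that they are hard to distinguish.

Consider a known Markov chain with finitely many hidden states, and two laws for its initial state. In the *tree game*, a strategy starts with the root. A query selects an existing node, creates a conditionally independent child, and reveals only the child's cost. This is the rewinding model of [Azarmehr et al., 2026]. The strategy finally outputs a bit. Its *advantage* is the absolute difference between the probabilities of output $1$ under the two initial laws.

**Lemma 4.** *Suppose that all initial states have the same immediate cost. Suppose also that every initial state in the support of the first law has value more than $2\varepsilon$ above every initial state in the support of the second. If all $q$-query strategies in the tree game have advantage at most $a<1/3$, then $N(\varepsilon)>q$.*

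*Proof.* Construct a random instance as follows. At time $0$ there is one label, whose hidden state is drawn from the given initial law. At each later time, a fixed set of labels is partitioned uniformly at random into groups of size $n$, one group for each hidden state. A transition draws the next hidden state and then a uniform label from its group. Every realization has the value of its hidden initial state. Thresholding the output of a successful $q$-query estimator therefore gives advantage at least $1/3$.

Reveal the partitions only as labels are used. At most $2q$ labels are used in total. A returned label has been used before with probability at most $2q/n$. Otherwise, by symmetry, it is uniform among the unused labels of its time, whatever its hidden state. If the estimator names an unused label, the conditional law of its hidden state is within total variation $2q/n$ of uniform.

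A strategy in the tree game can thus imitate the estimator. It assigns fresh random labels to new nodes. When the estimator names an unused label, the strategy draws a uniform hidden state and simulates that label's subtree itself. Under either initial law, the imitation is exact up to total variation $4q^2/n$. Hence $a\ge1/3-8q^2/n$ for every $n$, a contradiction. ∎

**Lemma 5.** *For either value of $\chi_0$, the high instance has value $1$, and the low instance satisfies*
$$1-V(b_0)\ge\Delta_k-\frac kB-\eta(\ell+1)-B\eta^2T.$$

*Proof.* Let $\sigma$ be the first time at which the type is zero. The return is $1-W(\sigma+\ell)$.

From type $k+1$, an edge fires with probability exactly $\eta$. By deleting the firing edges, the adversary keeps the type at $k+1$. The high instance therefore has value $1$.

For the low instance, let $p\triangleq(1-1/B)\eta$. Consider the countdown with the same schedule and with success probability $p$ in place of $\eta$. Let $u_t(i)$ be its expected value of $W(\tau+\ell)$ when it starts from $i$ at time $t$, so that $u_t(0)=W(t+\ell)$. Running two counters with the same coins shows that $u_t(i)$ is nonincreasing in $i$. Set $g_t(0)\triangleq0$ and, for $i\ge1$,
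$$g_t(i)\triangleq\mathbf 1\{i=j_t\}\big(u_{t+1}(i-1)-u_{t+1}(i)\big)\in[0,1].$$
Then $u_t(i)=u_{t+1}(i)+p\,g_t(i)$ for $i\ge1$.

Let $\mathbb Q$ be the trajectory law under the optimal adversary, and let $G_t\triangleq u_{\min\{t,\sigma\}}(I_t)$. Then $G_0=u_0(k)$ and $G_T=W(\sigma+\ell)$. If $I_t=j_t$ and $\chi_t=1$, then by (2) the next edge fires with $\mathbb Q$-probability at least $B\eta-\eta=Bp$. Since types never increase,
$$\mathbb E_{\mathbb Q}[G_{t+1}\mid h_t]\ge G_t+p\,(B\chi_t-1)\,g_t(I_t).$$

The variable $(B\chi_t-1)g_t(I_t)$ lies in $[-1,B-1]$. For $t\ge1$, it has conditional mean zero given $h_{t-1}$ under the original law, because $\chi_t$ is fresh. By (2), its mean under $\mathbb Q$ is at least $-B\eta$. For $t=0$, we use the lower bound $-1$. Summing over $t$ gives
$$1-V(b_0)=\mathbb E_{\mathbb Q}G_T\ge u_0(k)-\eta-B\eta^2T.$$

It remains to compare $u_0(k)$ with $\Delta_k$. We have $P(\tau=t)\le\eta$ for every finite $t$, and
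$$W(\tau)-W(\tau+\ell)=\sum_s\omega_s\mathbf 1\{s-\ell<\tau\le s\}.$$
The delay thus reduces the expected payoff by at most $\eta\ell$. Next, couple the countdowns with probabilities $\eta$ and $p$ by rejecting each success with probability $1/B$. They coincide unless one of at most $k$ successes is rejected. Hence $u_0(k)\ge\Delta_k-k/B-\eta\ell$. ∎

**Lemma 6.** *In the tree game, every $q$-query strategy distinguishes the high and low instances with advantage at most $(B\eta)^kq/\ell$.*

*Proof.* By averaging over its random choices, we may assume that the strategy is deterministic. We reveal a hidden variable only when the answer depends on it, as in the simulation argument of [Gavinsky et al., 2019].

Generate in advance the full tree, in which every node before time $T$ has countably many children. The *status* of an edge says whether it is a candidate. Its *mark* consists of its status and, for a candidate, its bit.

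**Settled records.** A *record* lists the statuses of finitely many edges and the bits of some of the listed candidates. Call a record *settled* if, at every node $v$ with two or more listed outgoing bits, both of the following hold:

- the index $j$ of $v$ is less than $k$;
- the record contains the marks of all edges of index at most $j+1$ on the path from the root to $v$.

At such a node, the record determines the mode. Indeed, the initial type is at least $k>j$, so the type of $v$ is at most $j$ exactly when one of those edges fires. This criterion is the same in both instances.

Condition on the marks of all edges that leave nodes before time $t$. The families of outgoing marks at different nodes of time $t$ are then independent. The law of each family depends only on the node's mode, because its bit $\chi$ is fresh and is used nowhere else. In both modes, the statuses are i.i.d. Bernoulli$(B\eta)$ and independent of the bits, and any single bit is Bernoulli$(1/B)$.

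Multiplying these conditional probabilities over $t$ expresses the probability of a settled record as a product over nodes. At a node with at most one listed bit, the factor does not depend on the mode. At any other node, the mode is fixed by the part of the record above it. This gives two facts.

- **(F1)** A settled record has the same probability in both instances.
- **(F2)** Given a settled record, an unlisted edge is a candidate with probability $B\eta$.

For (F2), note that adding the status "candidate" leaves the record settled and multiplies the product by $B\eta$.

**The referee.** A referee answers the queries by means of the following procedure. An edge is *open* once its status has been revealed.

> **Open**($j,v$). Traverse the path from the root to $v$. For each edge $(u,u')$ of index $j$ that is not yet open:
>
> 1. Reveal its status.
> 2. If it is a candidate and another open edge out of $u$ is a candidate, declare a *collision of level $j$*. In that case, halt the game if $j=k$, and call Open($j+1,u$) if $j<k$.
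> 3. If it is a candidate, reveal its bit.

When a query creates a node at time $t\ge\ell$, the referee calls Open($1,v$), where $v$ is the node's ancestor at time $t-\ell$. The type of $v$ is zero exactly when an edge of index $1$ on its path fires. The revealed marks therefore determine the cost. Costs before time $\ell$ are deterministic.

By induction on $j$, whenever Open($j,v$) is called, all marks of index below $j$ on the path to $v$ are known. When that call reaches $(u,u')$, all marks of index $j$ above $u$ are known as well. A second or later bit at $u$ is revealed only after Open($j+1,u$) has returned. Hence the referee's record is settled at every moment.

Each revelation is determined by the earlier ones. The event that the game begins with a given sequence of revelations is therefore exactly the event described by the corresponding record. By (F1), every complete run without a halt has the same probability in both instances. The advantage is thus at most the probability of a halt.

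**Counting collisions.** Call an edge *exposed* if one of its sibling edges is already open when it is opened. Let $S_j$ be the number of exposed edges of index $j$, and let $Z_j$ be the number of collisions of level $j$. A collision requires an exposed edge to be a candidate, so (F2) gives
$$\mathbb EZ_j\le B\eta\,\mathbb ES_j.\tag{15}$$

If an edge of index $j$ is open, then so are all edges of index $j$ above it. In one call of Open($j,\cdot$), therefore, only the first newly opened edge of index $j$ can be exposed. For $j\ge2$, each call is caused by a collision of level $j-1$. Thus
$$S_j\le Z_{j-1}\qquad(j\ge2).\tag{16}$$

To bound $S_1$, let $\mathcal T$ be the union of the root paths of all nodes passed to Open($1,\cdot$). A node with $r\ge1$ children in $\mathcal T$ contributes at most $r-1$ exposed edges of index $1$. So $S_1$ is at most the number of leaves of $\mathcal T$. Each leaf has at least $\ell$ strict descendants created by queries, and different leaves have disjoint sets of descendants. Therefore $S_1\le q/\ell$.

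Combining this with (15) and (16), the probability of a halt is at most $\mathbb EZ_k\le(B\eta)^kq/\ell$. ∎

*Proof of Theorem 2.* Under (10), Lemma 5 shows that the values of the two instances differ by more than $2\varepsilon$. If $q<\ell/(3(B\eta)^k)$, then Lemmas 6 and 4 give $N(\varepsilon)>q$. This proves the first assertion.

For the second, let $\lambda=\ln(1/\beta)$, so that $\eta\le\lambda/T$. Choose
$$B=\frac{2k}\delta,\qquad\ell=\Big\lfloor\frac{\delta T}{2\lambda}\Big\rfloor.$$
For all sufficiently large $T$, we have $\ell\ge1$, $B\eta\le1$ and $\eta+B\eta^2T\le\delta/2$. The terms subtracted in (10) then sum to at most $3\delta/2$, so (10) holds. It follows that
$$N(\varepsilon)\ge\frac{\ell\,T^k}{3(B\lambda)^k}\ge c\,T^{k+1}.\qquad∎$$

### A.3 Proofs of the Corollaries

*Proof of Corollary 1.* Part (a) combines Theorem 1 at $k$ with Theorem 2 at $k-1$.

For part (b), inequality (4) with $n=T$ shows that $\Delta_k\to\theta_k$. This gives the upper bound for all $k\ge1$, and the lower bound for $k\ge2$.

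For the lower bound at $k=1$, take two states at every time, and join consecutive times by independent uniformly random bijections. Give the two final states the costs $0$ and $1$. The value is the parity of $T$ independent bits, and each query reveals one of them. After fewer than $T$ queries, the value is still uniform on $\{0,1\}$. Since $\varepsilon<1/2$, at least $T$ queries are needed. ∎

*Proof of Corollary 2.* Let $n=\lfloor T/2\rfloor$. By (4),
$$\Delta_k\ge\tfrac12\big(1-\alpha^{\lfloor n/k\rfloor}\big)^k.\tag{17}$$

**Part (b).** When $\alpha^T=\beta$, the right side of (17) has a positive limit for every $k$. By Theorem 2, for every $k$ there is a fixed $\varepsilon>0$ with $N(\varepsilon)=\Omega(T^{k+1})$. This excludes any bound that is polynomial in $T$ and $1/\varepsilon$.

**Part (a), sufficiency.** Suppose that $(\alpha_T)^T\ge\beta>0$ for all $T$. Choose $k$ with $(1-\beta^{1/k})^k<2\varepsilon$. Then (4) and Theorem 1 give $N(\varepsilon)=O(T^k)$.

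**Part (a), necessity.** Otherwise, $\lambda_T\triangleq T\ln(1/\alpha_T)\to\infty$ along a subsequence. Passing to a further subsequence, one of the following two cases holds throughout.

*Case 1: $\lambda_T\le T^{1/3}$.* Then $\eta\le T^{-2/3}$ and $\eta^2T\to0$. For every fixed $k$, the right side of (17) tends to $1/2$. Apply Theorem 2 with $\ell=1$ and a constant $B$ such that $k/B<1/2-2\varepsilon$. It gives $N(\varepsilon)=\Omega(T^{2k/3})$ along the subsequence. Since $k$ is arbitrary, no polynomial bound holds.

*Case 2: $\lambda_T>T^{1/3}$.* We use a rarely reached costly state, following the idea of [Du et al., 2022]. A hidden state is either alive or dead. In each of the first $n$ steps, a live state survives with probability $\alpha$ and otherwise dies. Dead states remain dead, and nothing changes after time $n$. A live state at time $t\ge n$ costs $\omega_t$, and all other costs are zero.

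A dead root has value $0$. A live root has value $W(n)\ge1/2>2\varepsilon$, because the adversary deletes every death.

Run a deterministic $q$-query strategy with all answers equal to zero. It creates a fixed tree with at most $q$ nodes at time $n$. Under a live root, each of these nodes is alive with probability $\alpha^n$. If none of them is alive, the strategy sees only zeros. Its advantage is therefore at most $q\alpha^n$. Lemma 4 gives, for $T\ge2$,
$$N(\varepsilon)\ge\tfrac13\alpha^{-n}\ge\tfrac13\exp\big(T^{1/3}/3\big),$$
which again excludes a polynomial bound. ∎
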